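\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Diag}{\mathrm{Diag}}

\begin{document}

\title{A finite ellipsoid method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the ellipsoid method for linear inequalities can stop after a number of iterations that is independent of the right-hand side. The Burrell-Todd method does not, even with Todd's improved lower bounds and decrease steps: it runs forever on an infeasible system in six variables. However, if the dual vector behind each lower bound is reduced to a basic one, the number of iterations is bounded by a function of the dimensions alone, and for integral constraint matrices by a polynomial in the size of the matrix. What counts is how many orders of magnitude occur in the problem, not how far apart they are. For systems with bounded variables given by a separation oracle, this improves the known bound for deciding feasibility exactly.
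\end{abstract}

\section{Introduction}

A simplex method that does not cycle must eventually run out of bases. The ellipsoid method, although polynomial on rational data (Khachiyan \cite{kha}), has no such safeguard: Traub and Wo\'zniakowski \cite{tw} showed that its number of iterations is unbounded on problems of fixed dimensions.

Tardos \cite{tar} removed the dependence on the right-hand side and objective by calling a polynomial algorithm repeatedly on rounded data. For interior-point methods, the same effect was later achieved within a single run by Vavasis and Ye \cite{vy}, and in a scale-invariant way by Dadush, Huiberts, Natura, and V\'egh \cite{dhnv}. Allamigeon, Dadush, Loho, Natura, and V\'egh \cite{adlnv} remarked that no ellipsoid or interior-point method was known to have an iteration bound depending only on the dimensions, and gave an interior-point method that does. We know of no counterpart to these results for the ellipsoid method.

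There is a hint of one in the experiments of Todd \cite{redux}. He studies the version of the method due to Burrell and Todd \cite{bt}, in which the ellipsoid is built from weights on the inequalities and lower bounds on their left-hand sides. His standard ellipsoid algorithm (SEA) adds a ``best'' lower bound and steps that decrease weights. When the artificial bound $M$ on the variables was raised from $10^3$ to $10^5$, the iteration counts on infeasible problems stayed within 3\%, although the usual analysis suggests growth with $\ln M$. Could the method be independent of $M$, and indeed of the whole right-hand side?

We show that the SEA is not, but that one extra operation suffices. Each lower bound is certified by a dual vector, and we purify this vector to a basic one. The resulting algorithm still changes one weight and one bound per iteration. It does no rounding, never restarts, and needs no estimate of any condition number. Given $m$ real inequalities in $n$ bounded variables, it finds a solution or a Farkas certificate, even when the feasible region has no interior. The number of iterations is
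\begin{itemize}
\item[(i)] $O(mn\binom{m-1}{n}\ln n)$, however the violated constraints are chosen;
\item[(ii)] $O(mn^2\ln(m\Delta))$, again for any choice, if the matrix is integral with subdeterminants at most $\Delta$ in absolute value; and
\item[(iii)] $O((m-n)n^2\ln(n\kappa))$ if a most violated constraint is chosen, where $\kappa$ is the circuit imbalance of the real matrix.
\end{itemize}

For explicitly listed systems we do not claim the fewest arithmetic operations; see Dadush, Natura, and V\'egh \cite{dnv}, and the recent preprint \cite{sp} announcing a strongly polynomial algorithm. But the ellipsoid method needs only a separation oracle \cite{gls}. For real data in that model, the best result we know is by Dadush, V\'egh, and Zambelli \cite{dvz}. They decide feasibility exactly with $O(n^2\ln(n/\delta))$ oracle calls, or $O(n^3\ln(n/\delta))$ if their subroutine is the ellipsoid method, where $\delta$ depends on both the matrix and the right-hand side. They name better condition numbers as one of the remaining possibilities for progress. For bounded variables, we obtain a bound that is always $O(n^2\ln(n/\delta))$ and can be smaller by an arbitrary factor.

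Section \ref{sec:rep} recalls the representation and analyzes one step, and Section \ref{sec:ex} gives the example on which the SEA fails. The algorithm is stated in Section \ref{sec:alg}. We introduce a potential function in Section \ref{sec:pot} and use it to count iterations in Section \ref{sec:count}.

\section{The ellipsoid representation and the increase step}\label{sec:rep}

The material here is from \cite{bt,tmv,redux}. We give proofs because we need it in a particular form, and because we allow equalities.

Let $A$ be $n\times m$ with columns $a_i$, where $n\ge2$. We seek a point in
\[
P:=\{y\in\R^n: A^Ty\le u\},
\]
or a \emph{certificate of infeasibility}, that is, $x\ge0$ with $Ax=0$ and $u^Tx<0$. Arithmetic is exact and includes square roots. We write $e_j$ for a coordinate vector, $e$ for the vector of ones, and $x_+$, $x_-$ for the positive and negative parts of $x$.

A \emph{dual vector} for $j$ is a $\lambda\ge0$ with $A\lambda=-a_j$. It proves that $a_j^Ty\ge-u^T\lambda$ on $P$, and we call $u_j+u^T\lambda$ its \emph{width}. If the width is negative, then $\lambda+e_j$ is a certificate of infeasibility.

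The method keeps weights $d_i\ge0$ and lower bounds $l_i\le u_i$, whose dual vectors form the columns of a matrix $\Lambda$. A constraint of weight zero that has not yet been used needs no bound; we then put $l_i=-\infty$ and omit it from all sums. We also keep a set $J$ of indices with $l_i=u_i$. Let
\[
Y:=\{y: a_i^Ty=u_i,\ i\in J\},\qquad Q(y):=\sum_i d_i(a_i^Ty-l_i)(a_i^Ty-u_i).
\]
Then $P\subseteq E:=\{y\in Y: Q(y)\le0\}$. The function $Q$ will always be strictly convex on $Y$, with minimizer $\bar y$ and minimum $-f\le0$. Hence
\[
E=\{\bar y+S^{1/2}z:\|z\|\le1\}
\]
for a positive semidefinite \emph{shape matrix} $S$, and $\gamma_i:=(a_i^TSa_i)^{1/2}$ is the semi-width of $E$ in the direction $a_i$. When $J$ is empty, $S=fB$, where $B:=(ADA^T)^{-1}$ and $D:=\Diag(d)$. We also set $r:=(u+l)/2$ and $v:=(u-l)/2$.

As in \cite{redux}, we assume that such a representation is given at the start, with $J$ empty and $f>0$. If the system contains the bounds $-Me\le y\le Me$, we can take $Q(y)=\sum_i(y_i^2-M^2)$.

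\begin{lemma}\label{lem:dual}
Let $Q'$ be formed like $Q$ from weights $d'\ge0$, and be strictly convex on $Y$. Let $\epsilon\ge0$ exceed its minimum on $Y$, and let $z$ minimize $a_j^Ty$ over $\{y\in Y:Q'(y)\le\epsilon\}$. Then we can compute a dual vector $\lambda$ for $j$ with $-u^T\lambda\ge a_j^Tz$.
\end{lemma}

\begin{proof}
Let $t:=A^Tz-r$. The optimality conditions give $\mu\ge0$ with $\mu Q'(z)=\mu\epsilon$, and a vector $x$ with $Ax=-a_j$ and $x_i=\mu d_i't_i$ for $i\notin J$. Then $\lambda:=x_++\Lambda x_-$ is a dual vector for $j$. Since $t_i=v_i=0$ for $i\in J$,
\[
-u^T\lambda=-r^Tx-v^T|x|=a_j^Tz+\mu\sum_i d_i'(t_i^2-v_i|t_i|).
\]
As $t_i^2-v_i|t_i|\ge(t_i^2-v_i^2)/2$, the last term is at least $\mu Q'(z)/2\ge0$.
\end{proof}

Suppose that $a_j^T\bar y>u_j$. If $f=0$, the lemma with $Q'=Q$ and a small $\epsilon>0$ gives a negative width. If $f>0$, let $Q_0$ and $E_0$ be obtained from $Q$ and $E$ by setting $d_j$ to zero. Then $Q_0(\bar y)\le-f<0$. Moreover, $Q_0$ is strictly convex on $Y$. Indeed, if $h$ is parallel to $Y$ and $d_ia_i^Th=0$ for all $i\ne j$, then $\nabla Q(\bar y)^Th=0$ and $a_j^T\bar y>r_j$ give $d_ja_j^Th=0$, so $h=0$. Thus the lemma applies with $Q'=Q_0$ and $\epsilon=0$, and provides a bound as required in the next result.

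\begin{lemma}\label{lem:step}
Suppose $f>0$ and $a_j^T\bar y>u_j$. Let $l_j$ be replaced by
\begin{equation}\label{eq:lb}
l_j^+\ge\max\bigl\{l_j,\ \min\{a_j^Ty:y\in E_0\}\bigr\},
\end{equation}
and suppose $w:=u_j-l_j^+>0$. Then
\begin{equation}\label{eq:gam}
\gamma_j\ge w+(a_j^T\bar y-u_j).
\end{equation}
Moreover, we can compute $\rho\in[1/n,1)$ and a weight $d_j^+\ge d_j$, which is the volume-minimizing weight if $J$ is empty, with the following properties. If $\zeta:=n/(n-\rho)$ and $\sigma:=2\rho/(1+\rho)$, the new ellipsoid has $0<f_+\le\zeta f$,
\begin{equation}\label{eq:S}
S_+\preceq\zeta\left(S-\sigma\frac{Sa_ja_j^TS}{\gamma_j^2}\right),
\end{equation}
and
\begin{equation}\label{eq:new}
a_j^T\bar y_+=u_j-\frac{\rho w}{1+\rho},\qquad a_j^TS_+a_j=\frac{n\rho w^2}{(1+\rho)^2}\le\frac{nw^2}{4}.
\end{equation}
\end{lemma}

\begin{proof}
Since $w>0$, the function $\xi:=a_j^Ty-u_j$ is not constant on $Y$. The minimizers of $Q_0$ on its level sets in $Y$ form a line, with direction $p$ satisfying $a_j^Tp=1$. Write the minimum values as
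\[
\varphi(\xi)=-f_1-c\xi+\eta_0\xi^2.
\]
Adding a quadratic in $\xi$ to $Q_0$ does not change this line. If it changes $\varphi$ into $-f'+\eta'(\xi-\xi')^2$, the resulting ellipsoid has shape matrix
\begin{equation}\label{eq:shape}
f'(C+pp^T/\eta'),
\end{equation}
where $C\succeq0$ depends only on $Q_0$, $Y$, and $a_j$, and $Ca_j=0$.

For the current ellipsoid the added quadratic is $d_j\xi(\xi+w_0)$, where $w_0:=u_j-l_j\ge w$, and the leading coefficient becomes $\eta:=\eta_0+d_j$. The minimizing $\xi$ is positive, so $c>d_jw$. Evaluating at $\xi=0$ gives $f_1\le f$. By (\ref{eq:lb}) and $\bar y\in E_0$ we have $\varphi(-w)\le0$. The added quadratic is also nonpositive at $-w$, so $E$ meets the hyperplane $\xi=-w$, which proves (\ref{eq:gam}).

Put $\eta_1:=\eta_0+c/w\ge\eta$. Then $\varphi(-w)\le0$ says that $f_1\ge\eta_1w^2$, so $\beta^2:=\eta_1w^2/f_1$ lies in $(0,1]$. Parametrize the new weight as
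\[
d_j^+=\frac cw+\frac{2\rho}{1-\rho}\,\eta_1,\qquad -1<\rho<1.
\]
Then $\varphi(\xi)+d_j^+\xi(\xi+w)=-f_++\eta_+(\xi-\xi_+)^2$, where
\[
\eta_+=\frac{1+\rho}{1-\rho}\,\eta_1,\qquad \xi_+=-\frac{\rho w}{1+\rho},\qquad f_+=f_1\left(1+\frac{\beta^2\rho^2}{1-\rho^2}\right).
\]
We minimize $n\ln f_+-\ln\eta_+$, which for empty $J$ is twice the logarithm of the volume, up to a constant. Its derivative has the sign of
\[
\beta^2\rho(n-\rho)-(1-\rho^2).
\]
This convex function is negative at $-1$, nonpositive at $1/n$, and positive at $1$. Hence the minimizer is its root in $[1/n,1)$. At this root, $f_+=\zeta f_1$ and $\eta_+=\eta_1/(1-\sigma)$. Now (\ref{eq:S}) follows from (\ref{eq:shape}), $f_1\le f$, and $\eta_1\ge\eta$, and (\ref{eq:new}) follows from $a_j^TS_+a_j=f_+/\eta_+$.
\end{proof}

The inequality in (\ref{eq:new}) is the source of our results. However wide the old ellipsoid was in the direction $a_j$, a single step brings it down to the scale of $w$.

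\section{The ``best'' lower bound is not enough}\label{sec:ex}

Let $\alpha_i:=(a_i^T\bar y-u_i)/\gamma_i$ and $\beta_i:=(a_i^T\bar y-l_i)/\gamma_i$. We need the following features of the SEA, from Sections 3, 6, and 7.3 of \cite{redux}.

The candidate for a decrease or drop step is the index $i$ with least $\alpha_i$ among those with positive weight. No such step is taken if
\begin{equation}\label{eq:nodec}
\alpha_i<0<\beta_i\quad\text{and}\quad\alpha_i\beta_i>-2/n.
\end{equation}
In that case the SEA chooses $j$ with the largest $\alpha_j$. It raises $l_j$, if possible, to the largest value of $\theta(x):=l^Tx_--u^Tx_+$ over the vectors
\begin{equation}\label{eq:best}
x=\mu D(A^T\bar y-r)+\nu DA^TBa_j+\pi e_j,\qquad Ax=-a_j,\quad x_j=0.
\end{equation}
These include the vector $x$ that the proof of Lemma \ref{lem:dual} produces for $E_0$, so (\ref{eq:lb}) holds. Finally, $d_j$ is chosen to minimize the volume. The SEA also rescales $d$, but this has no effect on the ellipsoid and we omit it.

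Consider the following system, with $n=6$. We number the displayed inequalities 1 to 5 in reading order.
\begin{equation}\label{eq:ex}
\begin{gathered}
y_4+y_5+y_6\le-4,\qquad y_1+y_2+y_3\le-2,\qquad -y_1-y_2-y_3\le2,\\
y_1-y_2\le-1,\qquad y_2-y_1\le-1.
\end{gathered}
\end{equation}
We add the bounds $-4e\le y\le4e$ and start from $Q(y)=\sum_i(y_i^2-16)$, with the lower bounds implied by the box. Thus $f=96$ and $l_1=l_2=l_3=-12$. Every point violates inequality 4 or 5 by at least 1.

\begin{theorem}\label{th:ex}
The SEA never terminates on this system. It takes increase steps on the inequalities $1,2,3,2,3,\dots$.
\end{theorem}

\begin{proof}
The point $y^0:=-\frac23(1,1,1,2,2,2)^T$ is interior to the box and satisfies inequalities 1, 2, and 3 with equality. We show by induction that the steps are as stated, and that $-12\le l_i<u_i$ for $i\le3$.

As long as this holds, $y^0$ satisfies both bounds of each constraint with positive weight. So these constraints yield no certificate of infeasibility, and
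\[
f\ge-Q(y^0)\ge96-\|y^0\|^2>89.
\]
Also $Q$ is the sum of a symmetric function of $y_1,y_2,y_3$ and one of $y_4,y_5,y_6$, with
\[
B^{-1}=I+d_1a_1a_1^T+(d_2+d_3)a_2a_2^T.
\]
Hence $\bar y$ is constant on each block of three variables. By (\ref{eq:new}), $\bar y$ is interior to the box, and $\bar y_4<0$ after the first step.

\emph{No weight is decreased.} The diagonal entries of $B$ are at least $2/3$. So each bound has $\gamma^2>59$ and $\alpha\beta>-16/59>-1/3=-2/n$. By (\ref{eq:new}), the inequality just used has $\alpha=-\sqrt{\rho/6}\le-1/6$ and $\alpha\beta=-1/6$. After the first step $f\le\frac65\cdot96<116$, and later steps affect $\alpha_1\beta_1$ only through the factor $f$ in $\gamma_1^2$. Thus $\alpha_1\beta_1>-116/(6\cdot89)>-1/3$. All these constraints therefore satisfy (\ref{eq:nodec}). The only other one that can have positive weight is whichever of 2 and 3 is violated, and it is not the candidate, since its $\alpha$ is positive.

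\emph{The cuts are as stated.} We always have $\alpha_4=\alpha_5=1/\sqrt{2f}<1/6$. In the first iteration $\alpha_1=4/\sqrt{3f}$ is the largest depth, and in the second $\alpha_2=2/\sqrt{3f}$ is. After a step on either of 2 and 3, the other has $\alpha\ge1/6$ and is chosen next.

\emph{The width stays positive.} For $j\le3$ and $x$ as in (\ref{eq:best}),
\begin{equation}\label{eq:gap}
u_j-\theta(x)=x_+^T(u-A^Ty^0)+x_-^T(A^Ty^0-l).
\end{equation}
All terms are nonnegative, and the sum is positive if $x$ has a nonzero component on one of the bounds. In the first iteration this holds because $x\ne0$ is supported on the bounds. Afterwards $j$ is 2 or 3, and $Ba_j$ is a positive multiple of $a_j$. The component of $x$ for the bound on $y_4$ is then $\mu\bar y_4$. If this vanishes, $\mu=0$, and the component for the bound on $y_1$ is a nonzero multiple of $\nu$. Finally, $\mu=\nu=0$ is impossible in (\ref{eq:best}).
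\end{proof}

If we delete inequalities 4 and 5, the system becomes feasible and the same infinite run occurs. Each cut is then also a most violated constraint, so changing to that selection rule does not make the method finite.

\section{Basic lower bounds}\label{sec:alg}

In the example, the dual vectors always retain a trace of the box. We now remove such traces.

A dual vector $\lambda$ for $j$ is \emph{basic} if the columns in its support are linearly independent. Any dual vector can be \emph{purified} by the following standard procedure. If those columns are dependent, take $x\ne0$ supported on them with $Ax=0$. Choose its sign so that $u^Tx\le0$, and so that $x$ has a negative component if $u^Tx=0$. If $x\ge0$, it is a certificate of infeasibility. Otherwise move $\lambda$ along $x$ until a component vanishes, and repeat. The width never increases, and no column ever enters the support.

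A \emph{circuit} is a nonzero $g$ with $Ag=0$ and minimal support. If $\lambda$ is basic, then $\lambda_j=0$, and $g:=\lambda+e_j$ is a nonnegative circuit. Its width, if positive, therefore belongs to the finite set
\[
W_j:=\{u^Tg:\ g\ge0\text{ a circuit},\ g_j=1,\ u^Tg>0\}.
\]

An iteration of the \emph{purified ellipsoid algorithm} (PEA) is as follows.
\begin{itemize}
\item[(a)] If $\bar y\in P$, stop. Otherwise choose $j$ with $a_j^T\bar y>u_j$.
\item[(b)] If $f=0$, stop with the certificate from Lemma \ref{lem:dual}. Otherwise find a dual vector for $j$ whose bound satisfies (\ref{eq:lb}).
\item[(c)] Purify it, and stop if this produces a certificate.
\item[(d)] Let $w$ be its width. If $w<0$, stop with a certificate. Otherwise store the new bound and its dual vector. If $w=0$, add $j$ to $J$; if $w>0$, update $d_j$ as in Lemma \ref{lem:step}.
\end{itemize}
Apart from (c) and the treatment of equalities, this is the method of \cite{bt}. Once $j$ is chosen, the work in an iteration is polynomial in $n$ and the number of constraints met so far.

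If $w=0$, the new ellipsoid is $E\cap\{y:a_j^Ty=u_j\}$. This is also a section of $E_0$, and is nonempty by (\ref{eq:lb}). Then $S_+\preceq S$ and the dimension of $Y$ drops, so this case occurs at most $n$ times. We call the iterations with $w>0$ \emph{steps}. A run with $T$ steps has at most $T+n+1$ iterations.

\section{A determinantal potential function}\label{sec:pot}

Volume is a poor measure of progress here, since $P$ may have none. Instead we use
\[
\Psi(S,G):=\det(I+SG)=\det(I+S^{1/2}GS^{1/2}),
\]
where $G\succeq0$ appears only in the analysis. This function is at least 1, symmetric in $S$ and $G$, and monotone in each. Also $\Psi(\zeta S,G)\le\zeta^n\Psi(S,G)$ for $\zeta\ge1$.

If $G=\sum_ia_ia_i^T/\omega_i^2$, Hadamard's inequality gives $\Psi\le\prod_i(1+\gamma_i^2/\omega_i^2)$. This product resembles the square of the potential $\psi$ of \cite{redux}. The advantage of $\Psi$ is that a dilation costs $\zeta^n$ rather than $\zeta^m$.

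\begin{lemma}\label{lem:pot}
In every step, $\Psi(S_+,G)\le4\Psi(S,G)$. If $G\succeq16a_ja_j^T/\gamma_j^2$, then
\[
\Psi(S_+,G)\le\exp\left(-\frac1{2n}\right)\Psi(S,G).
\]
\end{lemma}

\begin{proof}
Let $z:=S^{1/2}a_j/\gamma_j$, a unit vector, and $H:=S^{1/2}GS^{1/2}$. By (\ref{eq:S}) and the rank-one determinant formula,
\[
\frac{\Psi(S_+,G)}{\Psi(S,G)}\le\zeta^n\,\frac{\det(I+H-\sigma zz^TH)}{\det(I+H)}=\zeta^n\left(1-\sigma z^TH(I+H)^{-1}z\right).
\]
Since $\zeta^n=(1-\rho/n)^{-n}\le(1-\rho/2)^{-2}\le4$, the first claim follows.

For the second, $H\succeq16zz^T$ gives $z^TH(I+H)^{-1}z=1-z^T(I+H)^{-1}z\ge16/17>15/16$. So the ratio is at most
\[
\frac{1-7\rho/8}{(1+\rho)(1-\rho/2)^2}.
\]
This is at most $1-\rho/2\le1-1/(2n)$, because
\[
(1+\rho)(1-\rho/2)^3=1-\frac\rho2-\frac{\rho^2(2-\rho)(3-\rho)}8\ge1-\frac{7\rho}8.\qedhere
\]
\end{proof}

We first try a fixed $G$. As in \cite{lft,redux}, let
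\[
z(A,u):=\min_y\max_i(a_i^Ty-u_i),\qquad\tau:=|z(A,u)|.
\]
By a \emph{most violated} constraint we mean one maximizing $a_i^T\bar y-u_i$.

\begin{proposition}\label{pr:tau}
Suppose $\tau>0$, we start with $d=e$ and finite bounds $l$, and a most violated constraint is always chosen. With or without purification, the number of steps is at most $4n^2\ln(1+2\|u-l\|/\tau)$.
\end{proposition}

\begin{proof}
Every step has $\gamma_j\ge\tau$. If $P$ is empty, this follows from (\ref{eq:gam}). Otherwise $E$ contains a point whose slacks are all at least $\tau$, while its center violates constraint $j$. So Lemma \ref{lem:pot} applies with $G=16AA^T/\tau^2$. Initially $S=f(AA^T)^{-1}$ with $f\le\|v\|^2$, and hence $\Psi\le(1+4\|u-l\|^2/\tau^2)^n$.
\end{proof}

The oblivious algorithm of Lamperski, Freund, and Todd \cite{lft} has the factor $2m(m+1)$ in front of a similar logarithm in the infeasible case. Thus its cautious updates are not needed. Bounds of order $n^2$ for extracting approximate certificates from the ellipsoid method are known; see Nemirovski, Onn, and Rothblum \cite{nor} and Section 6 of \cite{dvz}, which also uses determinants to find a thin constraint direction.

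To get rid of $\tau$, we let $G$ grow during the run. Let step $k$ use constraint $j_k$ and width $w_k$. A \emph{scale} for this step is any number $\omega_k$ between $w_k$ and the semi-width $\gamma_{j_k}$ before the step. By (\ref{eq:gam}), $w_k$ itself is a scale.

\begin{lemma}\label{lem:mark}
Choose scales for the first $T$ steps, and let $b_k:=a_{j_k}/\omega_k$. Suppose $N$ of these steps are marked, and each unmarked $b_k$ is a combination $\sum_ic_ib_i$ of earlier marked ones with $\|c\|\le K$. Then
\[
T\le N\left(1+2n\ln(4+16nK^2)\right).
\]
\end{lemma}

\begin{proof}
Start with $G=0$, so that $\Psi=1$, and add $16K^2b_kb_k^T$ to $G$ after each marked step $k$. The step multiplies $\Psi$ by at most 4. By (\ref{eq:new}), the change in $G$ then multiplies it by at most
\[
1+16K^2b_k^TS_+b_k\le1+4nK^2.
\]
At an unmarked step, the Cauchy-Schwarz inequality gives $G\succeq16b_kb_k^T\succeq16a_{j_k}a_{j_k}^T/\gamma_{j_k}^2$, so the second part of Lemma \ref{lem:pot} applies. Iterations with $w=0$ do not increase $\Psi$. Therefore
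\[
1\le(4+16nK^2)^N\exp\left(-\frac{T-N}{2n}\right).\qedhere
\]
\end{proof}

The size of the initial ellipsoid has disappeared from the bound. A marked step costs the same whether the width fell by a factor of 2 or of $2^{1000}$.

\section{Counting the iterations}\label{sec:count}

\subsection{Finite termination}

Let $N_j$ be the number of intervals $[2^p,2^{p+1})$, with $p$ an integer, that meet $W_j$.

\begin{theorem}\label{th:fin}
For any real data and any choice of violated constraints, the PEA stops with a point of $P$ or a certificate of infeasibility. The number of steps is at most
\[
\bigl(1+2n\ln(4+64n)\bigr)\sum_jN_j,\qquad\text{and}\qquad\sum_jN_j\le m\binom{m-1}{n}.
\]
\end{theorem}

\begin{proof}
Take $\omega_k=w_k$, and mark a step if it is the first to use its constraint with a width in its interval. Each unmarked $b_k$ is a multiple of an earlier marked one, with a positive coefficient at most 2. Apply Lemma \ref{lem:mark}, with $K=2$, to any initial part of the run. For the second inequality, a basic dual vector for $j$ is determined by any basis of $A$ extending its support, and such a basis excludes $a_j$.
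\end{proof}

\subsection{Bounds depending only on the matrix}

One marked step can serve many constraints. The \emph{circuit imbalance} $\kappa$ of $A$, as in \cite{dhnv}, is the largest ratio $|g_i/g_k|$ of nonzero components of a circuit. We call a set of positive numbers \emph{$(L,\Theta)$-clustered} if it is covered by $L\ge1$ intervals of the form $[t,\Theta t]$.

\begin{theorem}\label{th:cl}
If the first $T$ steps have scales that are $(L,\Theta)$-clustered, then
\[
T\le nL\left(1+2n\ln(4+16n^2\kappa^2\Theta^2)\right).
\]
In particular, if $W:=\bigcup_jW_j$ is $(L,\Theta)$-clustered, the PEA needs $O(n^2L\ln(n\kappa\Theta))$ iterations for any choice of violated constraints.
\end{theorem}

\begin{proof}
Assign each step to an interval containing its scale. Mark it if its normal $a_{j_k}$ is not spanned by the normals of the earlier marked steps of that interval. There are at most $nL$ marks. For an unmarked step, $a_{j_k}=\sum_ic_ia_{j_i}$, where the normals on the right are independent and come from the same interval. This relation is either trivial or a circuit, so $|c_i|\le\kappa$. Since $b_k=\sum_ic_i(\omega_i/\omega_k)b_i$, Lemma \ref{lem:mark} applies with $K=\sqrt n\,\kappa\Theta$.
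\end{proof}

It remains to explain why there are few clusters. For integral matrices we use a variant of a lemma of Goemans, which Radzik \cite{rad} applied to the discrete Newton method.

\begin{lemma}\label{lem:goe}
Let $q\in\R^p$ and let $\Delta$ be a positive integer. The positive numbers $c^Tq$, with $c$ integral and $\|c\|_\infty\le\Delta$, are $(3p,3p\Delta)$-clustered.
\end{lemma}

\begin{proof}
Let $b:=3p\Delta$. If the claim fails, a greedy choice gives $3p+1$ of these numbers, each more than $b$ times the previous one. Their $b^{3p+1}$ combinations with coefficients in $\{0,\dots,b-1\}$ are distinct. But each has the form $c^Tq$ with $c$ integral and $\|c\|_\infty\le4p(b-1)\Delta$. So there are at most $(8pb\Delta)^p\le b^{3p}$ of them, a contradiction.
\end{proof}

\begin{corollary}\label{cor:int}
The following bounds on the number of iterations hold for any choice of violated constraints.
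\begin{itemize}
\item[(a)] Let $u=F^Tq$ with $q\in\R^p$. Suppose the matrix obtained by stacking $A$ and $F$ is integral, with subdeterminants at most $\Delta$ in absolute value. Then the bound is $O(pn^2\ln(np\Delta))$. In particular, taking $F=I$ gives $O(mn^2\ln(m\Delta))$ for every real $u$.
\item[(b)] Suppose all columns of $A$ but one form an integral matrix with subdeterminants at most $\Delta$ in absolute value. Then the bound is $O(m^2n^3\ln n\,\ln(m\Delta))$, whatever $u$ and the remaining column are.
\end{itemize}
\end{corollary}

\begin{proof}
By Cramer's rule, each element of $W_j$ equals $u^Tg/g_j$ for a circuit $g\ge0$ whose nonzero components are, up to sign, the maximal minors of a $k\times(k+1)$ submatrix of $A$.

In (a), $1\le g_j\le\Delta$ and $\kappa\le\Delta$. By Laplace expansion, the components of $Fg$ are subdeterminants of the stacked matrix, up to sign. So $W$ is $(3p,3p\Delta^2)$-clustered by Lemma \ref{lem:goe}, and Theorem \ref{th:cl} applies.

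In (b), each $g_i$ is an integral combination of 1 and the entries of the exceptional column, with coefficients bounded by $\Delta$. Hence $u^Tg$ is such a combination of $m(n+1)$ fixed numbers. Applying Lemma \ref{lem:goe} to numerator and denominator shows that $W_j$ is $(L,L\Delta^2)$-clustered with $L=9m(n+1)^2$. Thus $N_j=O(mn^2\ln(m\Delta))$, and Theorem \ref{th:fin} applies.
\end{proof}

Part (b) covers optimization. For a linear program with an integral matrix, take the primal constraints, the dual constraints, and the inequality forcing a zero duality gap, together with a box large enough to contain a solution if one exists. Only the gap inequality has a nonintegral normal. One run of the PEA on this system therefore takes a number of iterations independent of the objective, the right-hand side, and the box, as in Tardos's theorem.

For real matrices, the clusters come from the slacks at a single point. Let $\hat z:=\max\{z(A,u),0\}$.

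\begin{theorem}\label{th:real}
Suppose that $P$ is nonempty or that a most violated constraint is always chosen. Let $y^*$ be any point with $s:=u+\hat ze-A^Ty^*\ge0$. If the positive components of $s$ are $(L,\Theta)$-clustered, the PEA needs $O(n^2L\ln(n\kappa\Theta))$ iterations. In particular, it always needs $O((m-n)n^2\ln(n\kappa))$.
\end{theorem}

\begin{proof}
Each chosen constraint is violated by at least $\hat z$, so $\omega_k:=w_k+\hat z$ is a scale by (\ref{eq:gam}). Let $g\ge0$ be the circuit of step $k$, with $g_{j_k}=1$. It has at most $n+1$ nonzero components, all in $[1/\kappa,\kappa]$. Let $\hat s$ be the largest component of $s$ on its support. Since $s^Tg=w_k+\hat z\,e^Tg$, we have
\[
\omega_k\le s^Tg\le(n+1)\kappa\,\omega_k,\qquad \hat s/\kappa\le s^Tg\le(n+1)\kappa\,\hat s.
\]
Thus $\hat s>0$, and the scales are $(L,(n+1)^2\kappa^3\Theta)$-clustered. Now apply Theorem \ref{th:cl}. For the last claim, let $y^*$ be a vertex of $\{y:A^Ty\le u+\hat ze\}$, so that $s$ has at most $m-n$ positive components.
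\end{proof}

If we prefer another selection rule, such as the deepest cut, one more test for infeasibility restores the guarantee. After step $T$, let $x:=\sum_{k\le T}g^k/w_k$, where $g^k$ is the circuit of step $k$, and let $X:=\Diag(x)$. Choose $y$ to minimize $\|X(u-A^Ty)\|$, and now put $s:=u-A^Ty$. Then $AX^2s=0$ and $s^Tx=T$. So if $\|Xs\|>T$, we can stop with the certificate $x-X^2s/\|Xs\|$.

\begin{proposition}
With this test, the PEA needs $O(mn^2\ln(m\kappa^*))$ iterations for any choice of violated constraints, where $\kappa^*$ is the infimum of $\kappa$ over positive rescalings of the inequalities.
\end{proposition}

\begin{proof}
If the test finds no certificate after step $T$, then $|s_i|g_i^k\le Tw_k$ for all $i$ and all $k\le T$. Let $\hat s$ be the largest $|s_i|$ on the support of $g^k$. Since $w_k=s^Tg^k$, we get $\hat s/(T\kappa)\le w_k\le(n+1)\kappa\hat s$. So the widths are $(m,(n+1)T\kappa^2)$-clustered. Theorem \ref{th:cl} gives $T=O(mn^2\ln(n\kappa T))$, and hence $T=O(mn^2\ln(m\kappa))$. The same sequence of ellipsoids is a valid run for every rescaled system, and the test is unaffected by rescaling, so we may replace $\kappa$ by $\kappa^*$.
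\end{proof}

\subsection{Systems given by an oracle}

The bounds in terms of $L$ do not involve $m$, and each iteration makes one call to a separation oracle. Let us compare them with Theorem 1.3(i) of \cite{dvz}. There $\delta$ is the largest number such that
\[
\Bigl\|\sum_ic_ih_i\Bigr\|\ge\delta\max_i|c_i|\,\|h_i\|
\]
for all $c$ and all linearly independent vectors $h_i$ taken from $(0,1)$ and the $(-a_j,u_j)$.

\begin{proposition}
If the columns of $A$ are scaled to unit length, then $\kappa\le1/\delta$ and $W\subseteq[\delta,2/\delta]$. Hence the PEA makes $O(n^2\ln(n/\delta))$ oracle calls.
\end{proposition}

\begin{proof}
Let $a_j=\sum_ic_ia_i$ with the $a_i$ independent. The unit vector $(-a_j,0)$ equals $\sum_ic_i(-a_i,u_i)-(\sum_ic_iu_i)(0,1)$. Therefore $|c_i|\le1/\delta$ and $|\sum_ic_iu_i|\le1/\delta$; the trivial relation gives $|u_j|\le1/\delta$. So $\kappa\le1/\delta$, and every $w\in W_j$ is at most $2/\delta$. If $w=u^Tg>0$, the vectors $(-a_i,u_i)$ on the support of $g$ are independent, and their combination with coefficients $g$ is $(0,w)$. Since $g_j=1$, we get $w\ge\delta$. Apply Theorem \ref{th:cl} with $L=1$.
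\end{proof}

For feasibility with bounded variables, the oracle bound of \cite{dvz} is thus the case of a single cluster. (That paper also treats unbounded polyhedra and optimization over an oracle, which we do not.) In Corollary \ref{cor:int}(a), on the other hand, $1/\delta$ is unbounded as $q$ varies, while our bound stays fixed.

Here is an example in which $u$ has exponentially many degrees of freedom. Let $h$ be a real submodular function on the subsets of a $p$-element set $V$. Let $c_i$, $i\in V$, be integral vectors with entries at most $C\ge1$ in absolute value. Consider
\[
\sum_{i\in U}c_i^Ty\le h(U)\quad(U\subseteq V),\qquad -Me\le y\le Me.
\]
A most violated constraint can be found with one submodular minimization.

\begin{corollary}
With most violated constraints, the PEA solves this system in $O(n^3(p^2+n)\ln(npC))$ iterations, independently of $h$ and $M$.
\end{corollary}

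\begin{proof}
The slacks $s(U)$ of Theorem \ref{th:real} form a nonnegative submodular function. That such a function takes few orders of magnitude was exploited by Goemans, Gupta, and Jaillet \cite{ggj}; we argue directly. Both $s(U\cup U')$ and $s(U\cap U')$ are at most $s(U)+s(U')$. For $i\ne k$, let $U_{ik}$ minimize $s$ among the sets containing $i$ but not $k$. Any $U$ other than $\emptyset$ and $V$ equals $\bigcup_{i\in U}\bigcap_{k\notin U}U_{ik}$. So $s(U)\in[t,p^2t]$, where $t$ is the largest of the $s(U_{ik})$ that occur. Including $\emptyset$, $V$, and the box, the positive slacks are $(p^2+2+2n,\,p^2)$-clustered. Finally, $\ln\kappa=O(n\ln(npC))$ by Hadamard's inequality.
\end{proof}

We close with what remains unsettled. Our bounds count iterations in exact arithmetic, and we have neither analyzed rounding nor run experiments. The PEA never decreases a weight, and we do not know whether the bounds survive unrestricted use of the decrease steps that proved so helpful in \cite{redux}. Nor do we know whether some rule for choosing cuts and purifying dual vectors reduces the exponential bound of Theorem \ref{th:fin} to a polynomial in $m$ and $n$.

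\end{document}
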